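# The Price of Errors: Conditionally Tight Bounds for Decision Trees with an Error Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Small decision trees are easy to interpret, and allowing a few training errors can make them much smaller. The solver Witty [Staus et al., AAAI '25] finds error-free trees with $s$ cuts. Its authors propose to allow $\tau$ errors by branching on $\tau+1$ misclassified examples. Up to a function of $s$ and a polynomial, this takes $(\delta D(\tau+1))^s$ time, where $D$ is the largest domain size and any two examples differ in at most $\delta$ features. We study how far the base $\delta D(\tau+1)$ can be lowered. For unrestricted domains, we show that the base $\delta(\tau+1)$ is necessary under the Strong Exponential Time Hypothesis, and we give an algorithm that attains it. For constant domain size, we lower the base to $\delta\sqrt{\tau+1}$. This is optimal among combinatorial algorithms under the combinatorial clique hypothesis. In both cases, optimality means that the exponent $s$ cannot be replaced by $(1-\varepsilon)s$.

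## 1 Introduction

A decision tree classifies a point of $\mathbb{R}^d$ by comparing its coordinates with thresholds, one cut at a time. In the training problem that we consider, there are $n$ labeled examples, and we want a tree with at most $s$ cuts that misclassifies at most $\tau$ of them. The problem is NP-hard already for $\tau=0$. That case is fixed-parameter tractable in $s$, the largest domain size $D$, and the largest number $\delta$ of features in which two examples differ (Ordyniak and Szeider 2021), and even in $s$ and $\delta$ alone (Eiben et al. 2023). Building on the witness trees of Komusiewicz et al. (2023), Staus et al. (2025) obtained the running time $O((\delta D\log s)^s\cdot sn)$ and a competitive solver, Witty.

Staus et al. close by calling the extension to $\tau>0$ essential. They suggest branching on $\tau+1$ misclassified examples, one of which must be repaired. The full version of Komusiewicz et al. (2023) gives a bound of $O(\delta Ds(\tau+1))^s$ times a polynomial for this approach (see also Harviainen et al. 2025). We call $B$ the *base* of a running time $f(s)\cdot B^s\cdot|I|^{O(1)}$, where $|I|$ is the input size. The suggested extension thus has base $\delta D(\tau+1)$. Must every cut really cost a further factor of $\tau+1$?

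Some dependence on $\tau$ is needed. Gahlawat and Zehavi (2024) proved the problem fixed-parameter tractable in $s+\delta+\tau$ but W[1]-hard in $s+\delta$. Harviainen, Sommer, and Sorge (2025) excluded time $|I|^{o(s)}$ under the Exponential Time Hypothesis, even for constant $\delta$ and $D$. These results do not determine the constant in the exponent of $\tau$.

We show that the answer depends on the domains.

| Domain size | Earlier base | New base | The new base is optimal |
|---|---|---|---|
| unrestricted | $\delta D(\tau+1)$ | $\delta(\tau+1)$ (Theorem 4.4) | under SETH (Theorem 3.2) |
| constant | $\delta(\tau+1)$ | $\delta\sqrt{\tau+1}$ (Theorem 5.3) | for combinatorial algorithms, under the combinatorial clique hypothesis (Theorem 5.4) |

Under the Strong Exponential Time Hypothesis (SETH), the factor $\tau+1$ is therefore unavoidable on numerical data, whereas the factor $D$ can be dropped. On binary data, the square root of $\tau+1$ suffices. Both lower bounds allow $\delta$ and $\tau$ to grow together, so the two factors have to be multiplied. Our algorithms are deterministic and have $f(s)=s^{O(s)}$, which we do not optimize.

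The proofs rest on three ideas. First, an error budget can force the thresholds of several cuts to have a fixed sum, so that each cut stores information in both its feature and its threshold (Section 3). Second, the errors of an approximate solution reveal a threshold of an exact one (Section 4). Third, the missing cuts of a solution either repair many examples, or can be guessed two at a time, or do not interact (Section 5).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *data set* $(E,\lambda)$ consists of $n\ge2$ distinct examples $E\subseteq\mathbb{R}^d$ and classes $\lambda\colon E\to\{\text{blue},\text{red}\}$. Each dimension takes at most $D$ values, and any two examples differ in at most $\delta$ dimensions.

A *decision tree* $T$ is a rooted binary tree whose leaves carry classes and whose inner vertices compare one dimension with a threshold. Its *size* is the number of inner vertices. We let $E[T,v]$ be the set of examples that reach the vertex $v$. An example is *dirty* if its leaf has the wrong class. The dirty examples form the set $\mathsf{Dirty}(T)$, and $\mathsf{err}(T)=|\mathsf{Dirty}(T)|$.

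> **Error-Bounded Decision Tree (EBDT)**
> *Instance:* A data set $(E,\lambda)$ and integers $s\ge1$ and $\tau\ge0$.
> *Task:* Find a *solution*, that is, a tree $T$ of size at most $s$ with $\mathsf{err}(T)\le\tau$, or report that there is none.

**Tests.** On nonnegative data, every cut can be written as a *test* $(i,a)$, where $a$ is a positive value taken by dimension $i$, or $a=\infty$. The test *fires* on a point $e$ if $e[i]\ge a$. In that case $e$ moves to the *on-child*, and otherwise to the *off-child*. Tests with $a=\infty$ never fire, and we identify them all as the *void* test. We write $T(v)$ for the test at $v$, and $T[v\leftarrow c]$ for the tree in which it is replaced by $c$.

The *OR-tree* of $s$ tests is the tree of size $s$ that applies them in turn, answers red as soon as one fires, and answers blue otherwise.

**Normal form.** Our algorithms first subtract one fixed example from all examples. They then replace each entry $x$ by the two entries $\max(x,0)$ and $\max(-x,0)$. This preserves the bipartitions of $E$ that cuts can make. Afterwards the data is nonnegative, each example has at most $\delta$ positive entries, and each dimension has at most $D$ non-void tests. In particular, at most $\delta D$ tests fire on any one example.

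For nonempty $X\subseteq E$, let $\mathsf{Freq}(X,r)$ be the set of dimensions in which at least $|X|/r$ examples of $X$ are positive. Put $\mathsf{Freq}(\emptyset,r)=\emptyset$. Counting positive entries gives
$$|\mathsf{Freq}(X,r)|\le\delta r. \tag{1}$$

Using void tests, we may assume that a solution has exactly $s$ inner vertices. Our algorithms try all $2^{O(s)}$ choices of the underlying binary tree and its leaf classes, so only the tests remain to be found.

**Hypotheses.** SETH states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\eta)N})$-time algorithm (Impagliazzo and Paturi 2001).

The *clique hypothesis* states that for no $k\ge3$ and $\eta>0$ can $k$-Clique on $N$ vertices be solved in $O(N^{(\omega/3-\eta)k})$ time, where $\omega$ is the matrix multiplication exponent. The *combinatorial clique hypothesis* excludes $O(N^{(1-\eta)k})$ time for combinatorial algorithms, informally those that avoid fast matrix multiplication (see Abboud, Backurs, and Vassilevska Williams 2018).

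A star (★) on a statement means that its proof is in the appendix.

## 3 A lower bound for large domains

We reduce from $k$-SAT. Splitting the variables into blocks follows Pătraşcu and Williams (2010). Forcing the solution to be an OR-tree follows the Hitting Set reduction of Ordyniak and Szeider (2021). These two ideas already give a SETH lower bound in terms of $\delta$ for $\tau=0$ (see Harviainen, Sommer, and Sorge 2025).

We want the thresholds to carry information as well. The difficulty is that a lower threshold catches more red examples, so red examples cannot forbid one choice of thresholds without forbidding all higher ones. We use the error budget to fix the sum of the thresholds in each block. The remaining choices are pairwise incomparable and can be forbidden one by one.

**Hard points.** A *tagged copy* of a point $z$ is an example that agrees with $z$ except for a $1$ in a new dimension, in which all other examples are $0$. To make $z$ a *hard point* of some class, we add $\tau+s+1$ tagged copies of that class. A tree of size at most $s$ treats at least $\tau+1$ of these copies exactly like $z$. Hence every solution assigns each hard point its class.

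**Configurations.** Let $\varphi$ be a $k$-CNF formula on $N$ variables. Take integers $b,p,q\ge1$ and $m\ge2$ with
$$p^mq^{m-1}\ge2^{\lceil N/b\rceil}, \tag{2}$$
and put
$$s=bm,\qquad Q=mq,\qquad \tau=s(Q+1)-bQ.$$
Split the variables into $b$ blocks of size at most $\lceil N/b\rceil$. Each block gets $m$ *slots*, and each slot gets $p$ dimensions of its own.

A *configuration* of a block picks, for each of its slots, a test $(i,a)$ with $i$ in that slot and $a\in[Q]$. Its *sum* is the sum of its thresholds, and it is *balanced* if this sum is $Q$. Any $m-1$ thresholds from $[q]$ can be completed to sum $Q$, so there are at least $p^mq^{m-1}$ balanced configurations. By (2), we can fix a map from them onto the truth assignments of the block.

Let $\gamma$ consist of one configuration for each of some blocks. We define a point $z(\gamma)$ that is zero outside these blocks. In a slot where $\gamma$ picks $(i,a)$, it has value $a-1$ in dimension $i$ and value $Q$ in the other dimensions. For a test $(i',a')$ in this slot with $a'\in[Q]$,
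$$(i',a')\text{ does not fire on }z(\gamma)\iff i'=i\text{ and }a'\ge a. \tag{3}$$

**The data set.** It consists of the following.

1. The origin is a hard blue point.
2. For each slot, the point with value $Q$ in the dimensions of that slot and $0$ elsewhere is a hard red point.
3. For each block and each of its configurations $\gamma$ with sum greater than $Q$, the point $z(\gamma)$ is hard and red.
4. For each clause and each choice $\gamma$ of balanced configurations for the blocks meeting it, $z(\gamma)$ is hard and red if the corresponding assignment falsifies the clause.
5. For each slot dimension $i$ and each $a\in[Q]$, there is one blue example with value $a$ in dimension $i$ and $0$ elsewhere.

The tags make all examples distinct.

**Lemma 3.1 (★).** *This instance has a solution if and only if $\varphi$ is satisfiable.*

Varying $p$ and $q$ distributes the difficulty between $\delta$ and $\tau$.

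**Theorem 3.2 (★).** *Assume SETH. Fix a rational $\alpha\in[0,1]$, a number $\varepsilon>0$, and a function $f$. No algorithm, given an integer $R\ge 1$ and an instance $I$ of EBDT with*
$$\delta\le8sR^{\alpha}\qquad\text{and}\qquad D\le\tau+1\le4s^2R^{1-\alpha},$$
*solves $I$ in $f(s)\cdot R^{(1-\varepsilon)s}\cdot|I|^{O(1)}$ time.*

The case $\alpha=0$ excludes time $f(s,\delta)\cdot(\tau+1)^{(1-\varepsilon)s}\cdot|I|^{O(1)}$ for every $f$. The case $\alpha=1/2$ excludes, for example, the base $\delta+D+\tau$.

## 4 A matching algorithm

Guessing an example to repair costs a factor of about $\tau$ per cut. Guessing how the errors are distributed over the leaves, in order to find the thresholds, costs another such factor. To match Theorem 3.2, we may pay only once.

**States.** In a *state*, each inner vertex is *blank*, *open* with a given dimension, or *fixed* with a given test. A tree *extends* the state if fixed vertices have their given tests and open vertices have tests in their given dimensions, possibly void. A *completion* is an extension in which all blank vertices are void.

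**Obstructions.** An *obstruction* for a state is a family of pairs $(\ell,X)$, where $\ell$ is a leaf and $X$ is a set of more than $2\tau$ examples whose class differs from that of $\ell$. We require that every completion $T$ satisfies $X\subseteq E[T,\ell]$ for at least one pair.

The next lemma uses recursive binary search over thresholds. This technique appears in Ordyniak and Szeider (2021) and Kobourov et al. (2023), and with error budgets in Harviainen, Sommer, and Sorge (2025). Using a failed search to find new dimensions is in the spirit of Eiben et al. (2023).

**Lemma 4.1 (★).** *Given a state, in $s^{O(s)}\cdot|I|^{O(1)}$ time we can compute either a completion $T$ with $\mathsf{err}(T)\le2\tau(s+1)$ or an obstruction with at most $s+1$ pairs.*

A solution must divert more than half of some set in an obstruction. This reveals a dimension at a cost that does not depend on $\tau$.

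**Lemma 4.2 (★).** *Let a solution $U$ extend a state that has an obstruction. Then there are a pair $(\ell,X)$ of the obstruction and a blank vertex $v$ such that $U(v)$ is non-void and its dimension lies in $\mathsf{Freq}(X,2s)$.*

**Exchanging thresholds.** Let $T$ be a completion and $v$ an unfixed vertex. The set $\mathsf{Cand}(T,v)$ contains $T(v)$ and the following tests for each $e\in\mathsf{Dirty}(T)$.

- If $v$ is blank, it contains every $(i,e[i])$ with $e[i]>0$.
- If $v$ is open with dimension $i$ and $e[i]>0$, it contains $(i,e[i])$ and the test in dimension $i$ with the next larger threshold, possibly $\infty$.

The following lemma is the central step. Note that $T$ need not resemble $U$ outside the fixed vertices.

**Lemma 4.3 (★).** *Let $T$ be a completion and $U$ an extension of a state with at least one unfixed vertex. Then there are an unfixed vertex $v$ and a test $c\in\mathsf{Cand}(T,v)$ with $\mathsf{Dirty}(U[v\leftarrow c])\subseteq\mathsf{Dirty}(U)$.*

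**The algorithm.** We call Algorithm 1 on the state in which every vertex is blank.

> **Algorithm 1: Search from a state.**
> 1. If all vertices are fixed, output the tree if it is a solution, and return.
> 2. Apply Lemma 4.1.
> 3. If the result is an obstruction, branch over its pairs $(\ell,X)$, the dimensions $i\in\mathsf{Freq}(X,2s)$, and the blank vertices $v$. Open $v$ with dimension $i$ and recurse.
> 4. If the result is a completion $T$, branch over the unfixed vertices $v$ and the tests $c\in\mathsf{Cand}(T,v)$. Fix $v$ to $c$ and recurse.

Up to factors polynomial in $s$, a vertex either costs $\delta(\tau+1)$ in one step, or costs $\delta$ when it is opened and $\tau+1$ when it is fixed.

**Theorem 4.4 (★).** *EBDT can be solved in $s^{O(s)}\cdot(\delta(\tau+1))^s\cdot|I|^{O(1)}$ time.*

On the instances of Theorem 3.2, this is $s^{O(s)}\cdot R^s\cdot|I|^{O(1)}$ for every $\alpha$.

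## 5 Small domains

The construction in Section 3 uses domains that grow with $\tau$. We now show that the exponent of $\tau$ can be halved when they do not.

**Independent cuts.** In this section, states have only blank and fixed vertices. Each state therefore has a unique completion $P$. For a blank vertex $u$ and a test $c$, the *repaired* and *broken* examples are
$$\mathsf{Rep}(u,c)=\mathsf{Dirty}(P)\setminus\mathsf{Dirty}(P[u\leftarrow c]),\qquad \mathsf{Brk}(u,c)=\mathsf{Dirty}(P[u\leftarrow c])\setminus\mathsf{Dirty}(P).$$
Let $\Delta(u,c)$ be their union, and let $\mathsf{gain}(u,c)=|\mathsf{Rep}(u,c)|-|\mathsf{Brk}(u,c)|$. The test $c$ fires on all of $\Delta(u,c)$.

Let $A$ be a set of pairs $(u,c_u)$ with distinct blank vertices $u$. It is *independent* if every $\Delta(u,c_u)$ is nonempty and, for $v\ne u$, the test $c_v$ fires on no example of $\Delta(u,c_u)$. We write $P[A]$ for $P$ with all these tests inserted.

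**Lemma 5.1 (★).** *If $A$ is independent, then the sets $\Delta(u,c_u)$ are disjoint, and their union is the symmetric difference of $\mathsf{Dirty}(P)$ and $\mathsf{Dirty}(P[A])$. Hence $\mathsf{err}(P[A])=\mathsf{err}(P)-\sum_{(u,c_u)\in A}\mathsf{gain}(u,c_u)$.*

**Branching rules.** Put
$$\rho=\sqrt{\tau+1},\qquad B=\delta D\rho,\qquad L=\lceil2s^2B\rceil.$$
A test $c$ is *useful* at $u$ if $\mathsf{gain}(u,c)>0$ and $|\mathsf{Rep}(u,c)|<\rho$. Let $\mathsf{List}(u)$ contain $L$ useful tests of largest gain, or all useful tests if there are fewer than $L$.

If $\mathsf{err}(P)\le\tau$, we output $P$. Otherwise we branch over all ways of applying one of the following rules, where $u$ and $v$ are distinct blank vertices and all tests are non-void. Rules 2–4 are used only if $\mathsf{err}(P)\le2\rho^2$.

1. Fix $u$ to a test whose dimension lies in $\mathsf{Freq}(\mathsf{Dirty}(P),2s\rho)$.
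2. Fix $u$ and $v$ to tests that fire on a common example of $\mathsf{Dirty}(P)$.
3. Fix $u$ to a test $c$ with $\mathsf{Rep}(u,c)\ne\emptyset$, and fix $v$ to a test whose dimension lies in $\mathsf{Freq}(\mathsf{Brk}(u,c),\,2s^2|\mathsf{Rep}(u,c)|)$.
4. Fix $u$ to a test in $\mathsf{List}(u)$.

Up to factors polynomial in $s$, Rules 1 and 4 fix one vertex with $B$ branches, and Rules 2 and 3 fix two vertices with $B^2$ branches.

**Lemma 5.2 (★).** *If a solution extends the state and $\mathsf{err}(P)>\tau$, then a solution extends one of the branches.*

**Theorem 5.3 (★).** *EBDT can be solved in $s^{O(s)}\cdot\big(\delta D\sqrt{\tau+1}\big)^s\cdot|I|^{O(1)}$ time.*

**A lower bound.** Our hard instances for $D=2$ are coverage instances. They generalize the use of Partial Vertex Cover by Gahlawat and Zehavi (2024) and Harviainen, Sommer, and Sorge (2025). For Maximum Coverage itself, Fischer, Künnemann, and Redzic (2026) proved conditionally tight bounds in which the element frequency is likewise multiplied by a root of a size parameter. The main novelty of this section is therefore the algorithm, which handles arbitrary trees and errors in both classes.

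**Theorem 5.4 (★).** *Fix a rational $\alpha\in[0,1)$ and numbers $0<\beta<\beta'$. Suppose that an algorithm, given an integer $R\ge1$ and an instance $I$ of EBDT with*
$$D=2,\qquad\delta\le6R^\alpha,\qquad\sqrt{\tau+1}\le R^{1-\alpha},$$
*solves $I$ in $f(s)\cdot R^{\beta s}\cdot|I|^{O(1)}$ time. Then $k$-Clique can be solved in $O(N^{\beta'k})$ time for arbitrarily large $k$. The reduction is combinatorial.*

The combinatorial clique hypothesis thus forces $\beta\ge1$ for combinatorial algorithms, which matches Theorem 5.3. For arbitrary algorithms, the clique hypothesis forces $\beta\ge\omega/3$.

## 6 Outlook

Under SETH, no extension of Witty can lower the exponent in the worst-case factor $(\tau+1)^s$ on numerical data while remaining fixed-parameter tractable in $s+\delta+\tau$. On binary data, the exponent can be halved. Three questions remain.

First, for constant $\delta$ and $D$, we have not settled the exponent for non-combinatorial algorithms. Under the clique hypothesis, the best exponent of $\tau$ lies between $\omega s/6$ and $s/2$. Can fast matrix multiplication reach the lower value?

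Second, our upper bounds combine to the base $\delta\cdot\min(\tau+1,D\sqrt{\tau+1})$. Our lower bounds match it only for constant $D$ and for $D$ of order $\tau$. What is the right base in between?

Finally, our results concern the worst case, and we have not implemented the algorithms. It would be useful to know whether Lemma 4.3 prunes many thresholds on benchmark data.

# Appendix

## A Additional Material for Section 3

### A.1 Proof of Lemma 3.1

Choose one configuration per block, with sums $\sigma_1,\dots,\sigma_b$, and take the OR-tree of their $s$ tests. A test $(i,a)$ fires on $Q+1-a$ examples of type 5. The tree therefore misclassifies exactly
$$s(Q+1)-(\sigma_1+\dots+\sigma_b) \tag{4}$$
examples of that type.

Suppose that $\varphi$ is satisfiable, and choose balanced configurations that encode a satisfying assignment. Their OR-tree tests no tag, so it treats each copy like its hard point. It is correct on types 1 and 2.

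By (3), it answers blue on $z(\gamma)$ only if, in all slots of $\gamma$, it uses the same dimensions as $\gamma$ and thresholds that are at least as large. For type 3, this would give a block with sum greater than $Q$. For type 4, the sums are equal, so the chosen configurations would coincide with $\gamma$ and falsify a clause. Both are impossible. By (4), the tree makes exactly $\tau$ errors.

Conversely, let $T$ be a solution. It separates the origin from every point of type 2, so the path of the origin contains a non-void test in each of the $s$ slots. These are all the inner vertices of $T$. The on-child of each is a leaf that receives a point of type 2 and is therefore red. The leaf of the origin is blue. Thus $T$ is the OR-tree of one configuration per block.

Let $\gamma$ consist of any of these configurations. By (3), $T$ answers blue on $z(\gamma)$, so $z(\gamma)$ is not a hard red point. Type 3 now gives $\sigma_j\le Q$ for all $j$. Since (4) is at most $\tau$, every $\sigma_j$ equals $Q$. The configurations hence encode an assignment, and by type 4 it falsifies no clause. ∎

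### A.2 Proof of Theorem 3.2

Suppose that such an algorithm exists, with $\varepsilon<1$ and polynomial factor $|I|^\kappa$, where $\kappa\ge1$. Choose $m\ge2$ with $(1-\varepsilon)m/(m-1)\le1-\varepsilon/2$. Fix $k$, and let $b$ be a constant to be chosen below. Given a $k$-CNF formula on $N$ variables, put
$$R=\big\lceil2^{\lceil N/b\rceil/(m-1)}\big\rceil,\qquad p=\lceil R^\alpha\rceil,\qquad q=\lceil R^{1-\alpha}\rceil.$$
Then $R\le pq\le4R$, so (2) holds.

Each example has at most $sp+1$ nonzero entries, so $\delta\le4sp\le8sR^\alpha$. Moreover,
$$D=Q+1\le\tau+1\le s(Q+1)\le2s^2q\le4s^2R^{1-\alpha}.$$
The instance thus satisfies the restrictions of the theorem.

From now on we suppress factors that are polynomial in $N$ for fixed $k,m,b$. A block has $(pQ)^m$ configurations, and a clause meets at most $k$ blocks. The size of the instance and the time to build it are therefore $R^{O(km)}=2^{O(kN/b)}$, with absolute constants in the exponents. Also, $R^s=O(2^{Nm/(m-1)})$. By Lemma 3.1, we decide satisfiability in time
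$$2^{(1-\varepsilon/2)N}\cdot2^{O(\kappa kN/b)}.$$
For large enough $b$, this is $O(2^{(1-\varepsilon/4)N})$, including the suppressed factors. Since $k$ was arbitrary, SETH fails. ∎

## B Additional Material for Section 4

### B.1 Proof of Lemma 4.1

We describe a procedure that receives a vertex $v$ and a set $Y\subseteq E$, whose examples start at $v$. It *succeeds* by completing the subtree of $v$ so that each leaf misclassifies at most $2\tau$ examples of $Y$. Otherwise it returns an obstruction for that subtree, with all sets contained in $Y$ and at most one pair per leaf.

An obstruction shows that success is impossible. Hence success on $Y$ implies success on every subset of $Y$.

If $v$ is a leaf, let $X$ be the examples of $Y$ that it misclassifies. Succeed if $|X|\le2\tau$, and otherwise return $\{(v,X)\}$.

If $v$ is blank or fixed, its test is the same in all completions. Split $Y$ by this test and recurse on both children. Succeed if both calls do, and otherwise return the obstruction of a failed call.

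If $v$ is open with dimension $i$, let $a_1<\dots<a_r=\infty$ be the thresholds of this dimension. Put $Y_j=\{e\in Y: e[i]\ge a_j\}$. By binary search, find the least $j$ for which the on-child succeeds on $Y_j$. It exists because $Y_r=\emptyset$. If the off-child succeeds on $Y\setminus Y_j$, succeed with the test $(i,a_j)$.

Otherwise, return the obstruction of the off-child for $Y\setminus Y_j$ together with, if $j>1$, the obstruction of the on-child for $Y_{j-1}$. A threshold of at least $a_j$ sends all of $Y\setminus Y_j$ to the off-child. A smaller threshold sends all of $Y_{j-1}$ to the on-child. The union is therefore an obstruction.

Run the procedure on the root with $Y=E$. There are $s+1$ leaves, which gives both size bounds. Each call makes $O(\log n)$ recursive calls, and the depth is at most $s$. The running time follows from $(\ln n)^s\le s!\cdot n$. ∎

### B.2 Proof of Lemma 4.2

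Make all blank vertices of $U$ void to obtain a completion $T$. Some pair $(\ell,X)$ satisfies $X\subseteq E[T,\ell]$. In $U$, at most $\tau<|X|/2$ examples of $X$ reach $\ell$. Each of the others first leaves its path in $T$ at a blank vertex whose test in $U$ fires on it. One of these at most $s$ tests therefore fires on at least $|X|/(2s)$ examples of $X$. ∎

### B.3 Proof of Lemma 4.3

Call an unfixed vertex $v$ *covered* if $E[U,v]\subseteq E[T,v]$. An unfixed vertex whose proper ancestors are all fixed is covered. We may thus choose a covered vertex $v$ of maximum depth.

If $c=T(v)$ satisfies the claim, we are done. Otherwise $U(v)\ne T(v)$. We can regard both as tests in one dimension $i$, because $v$ is open or $T(v)$ is void.

Starting from $U$, move the threshold at $v$ toward that of $T(v)$, one threshold at a time. Consider the first step, from a test $c$ to a test $c'$, after which some example $e\notin\mathsf{Dirty}(U)$ is dirty. By this choice,
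$$\mathsf{Dirty}(U[v\leftarrow c])\subseteq\mathsf{Dirty}(U).$$
Moreover, $e\in E[U,v]$, and $c$ and $c'$ send $e$ to different children. Let $z$ be the child to which $c'$ sends it.

We claim that $e\in\mathsf{Dirty}(T)$. The side of the test that leads to $z$ only grows as we move from $U(v)$ to $T(v)$. Since $v$ is covered, it follows that
$$e\in E[T,z]\qquad\text{and}\qquad E[U,z]\subseteq E[T,z].$$
Suppose that the subtree of $z$ contains an unfixed vertex, and take a topmost one. It is reached from $z$ through fixed vertices only, so it is covered. This contradicts the choice of $v$. Hence $T$ and $U$ agree on the subtree of $z$. That subtree misclassifies $e$, which proves the claim.

The tests $c$ and $c'$ have consecutive thresholds, and exactly one of them fires on $e$. The smaller of the two thresholds is therefore $e[i]$. If we moved upward, then $c=(i,e[i])$. If we moved downward, then $T(v)$ is non-void, so $v$ is open, and $c$ has the next threshold above $e[i]$. In both cases $c\in\mathsf{Cand}(T,v)$. ∎

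### B.4 Proof of Theorem 4.4

The algorithm outputs only solutions. If a solution extends the current state and some vertex is unfixed, then by Lemmas 4.2 and 4.3 a solution extends one of the branches. Each step opens or fixes a vertex, so the depth is at most $2s$. The algorithm is therefore correct.

Put $K=8s^3$. Give fixed vertices weight $1$, open vertices weight $K(\tau+1)$, and blank vertices weight $K^2\delta(\tau+1)$. The weight of a state is the product of its vertex weights. We show that the branches of a state have total weight at most that of the state.

By (1), Step 3 has at most $2s^2(s+1)\delta\le K\delta$ branches. Each divides the weight by $K\delta$.

In Step 4, an open vertex has at most $1+4\tau(s+1)$ candidates, and a blank vertex has at most $1+2\delta\tau(s+1)$. In either case, the branches for that vertex carry at most a $4(s+1)/K\le1/s$ fraction of the weight.

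All weights are at least $1$. Each level of the search thus has at most $(K^2\delta(\tau+1))^s$ states. Lemma 4.1 bounds the time per state. ∎

## C Additional Material for Section 5

### C.1 Proof of Lemma 5.1

Among the pairs of $A$, only $(u,c_u)$ has a test that fires on a given example of $\Delta(u,c_u)$. The sets are therefore disjoint, and $P[A]$ treats such an example as $P[u\leftarrow c_u]$ does. So it is dirty in exactly one of $P$ and $P[A]$.

No vertex $u$ of $A$ lies in the on-subtree of a blank vertex, since otherwise no example would reach it and $\Delta(u,c_u)$ would be empty. Once an example takes the on-child of a vertex of $A$, it thus meets no further vertex of $A$. Hence every example follows its path in $P$ or its path in some $P[u\leftarrow c_u]$. An example outside all sets $\Delta(u,c_u)$ is therefore dirty in $P[A]$ exactly if it is dirty in $P$. ∎

### C.2 Proof of Lemma 5.2

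Let $U$ be a solution that extends the state. We say that a blank vertex $u$ *fires* on $e$ if $U(u)$ does, whether or not $e$ reaches $u$. We write $\mathsf{Rep}_u$, $\mathsf{Brk}_u$, and $\Delta_u$ for the sets of the pair $(u,U(u))$.

If no blank vertex fires on $e$, then $U$ treats $e$ as $P$ does. If only $u$ fires on $e$, then $U$ treats $e$ as $P[u\leftarrow U(u)]$ does. Put $F=\mathsf{Dirty}(P)\setminus\mathsf{Dirty}(U)$, so that $\mathsf{err}(P)\le|F|+\tau$.

*Case 1: $|F|\ge\rho$.* Then $\mathsf{err}(P)\le(1+\rho)|F|\le2\rho|F|$. A blank vertex fires on each example of $F$. So some blank vertex fires on at least $|F|/s\ge\mathsf{err}(P)/(2s\rho)$ examples of $\mathsf{Dirty}(P)$, and $U$ extends a branch of Rule 1.

From now on $|F|<\rho$. Hence $\mathsf{err}(P)\le2\rho^2$, and all rules are available.

*Case 2: two blank vertices fire on a common example of $\mathsf{Dirty}(P)$.* Then $U$ extends a branch of Rule 2.

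From now on this does not happen, so $F$ is the disjoint union of the sets $\mathsf{Rep}_u$. Call a blank vertex $u$ *isolated* if $\Delta_u\ne\emptyset$ and no other blank vertex fires on an example of $\Delta_u$. The pairs $(u,U(u))$ with $u$ isolated form an independent set $A$. Put $P'=P[A]$.

*Case 3: $\mathsf{err}(U)<\mathsf{err}(P')$.* The trees $U$ and $P'$ agree on $\Delta_u$ for every isolated $u$. Outside these sets, $P'$ and $P$ have the same dirty examples by Lemma 5.1. The nonempty set $\mathsf{Dirty}(P')\setminus\mathsf{Dirty}(U)$ is therefore covered by the sets $\mathsf{Rep}_u$ of the non-isolated vertices. Choose a non-isolated $u$ that maximizes $\mu=|\mathsf{Rep}_u|$. Then $\mu\ge1$ and
$$|\mathsf{Dirty}(U)\setminus\mathsf{Dirty}(P')|<|\mathsf{Dirty}(P')\setminus\mathsf{Dirty}(U)|\le s\mu. \tag{5}$$

Let $X$ be the set of examples of $\mathsf{Brk}_u$ on which another blank vertex fires. It is nonempty, because $u$ is not isolated and no other blank vertex fires on $\mathsf{Rep}_u$. Only $u$ fires on the examples of $\mathsf{Brk}_u\setminus X$, so they are dirty in $U$ but not in $P'$. By (5),
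$$|\mathsf{Brk}_u|\le|X|+s\mu\le2s\mu|X|.$$
Some blank $v\ne u$ thus fires on at least $|X|/s\ge|\mathsf{Brk}_u|/(2s^2\mu)$ examples of $\mathsf{Brk}_u$. So $U$ extends a branch of Rule 3.

*Case 4: $\mathsf{err}(P')\le\mathsf{err}(U)$.* Remove from $A$ all pairs whose gain is not positive. By Lemma 5.1, $P[A]$ is still a solution. The set $A$ is nonempty because $\mathsf{err}(P)>\tau$. Each remaining test is useful because $|\mathsf{Rep}_u|\le|F|<\rho$. If one of these tests lies in the list of its vertex, then $P[A]$ extends a branch of Rule 4.

Otherwise, for every vertex $u$ of $A$, the set $\mathsf{List}(u)$ has exactly $L$ tests, each with gain at least that of $U(u)$. Draw $c_u\in\mathsf{List}(u)$ uniformly and independently. A useful test has $|\Delta(u,c_u)|<2\rho$, so at most $2B$ tests fire on some example of this set. By a union bound over ordered pairs of vertices, the drawn set fails to be independent with probability at most
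$$s(s-1)\cdot2B/L<1.$$
Hence some choice $A'$ is independent. By Lemma 5.1, $P[A']$ is a solution, and it extends a branch of Rule 4. ∎

### C.3 Proof of Theorem 5.3

Start with all vertices blank. Every branch fixes a vertex, so correctness follows from Lemma 5.2. Each state is processed in time polynomial in $|I|$ and $s$.

By (1), Rule 1 has at most $2s^2B$ branches. Rule 4 has at most $sL\le3s^2\cdot sB$ branches. Rule 2 has at most $s^2\cdot2\rho^2\cdot(\delta D)^2=2s^2B^2$ branches.

For Rule 3, fix $u$. At most $\delta D$ tests fire on each dirty example, so
$$\sum_c|\mathsf{Rep}(u,c)|\le\delta D\cdot\mathsf{err}(P)\le2\rho^2\delta D.$$
For given $u$, $v$, and $c$, inequality (1) leaves at most $2s^2|\mathsf{Rep}(u,c)|\cdot\delta D$ tests for $v$. Rule 3 therefore has at most $4s^4B^2$ branches.

In total, at most $5s^3B$ branches fix one vertex, and at most $6s^4B^2$ fix two. For $K=8s^3B$, we have
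$$\frac{5s^3B}{K}+\frac{6s^4B^2}{K^2}\le\frac58+\frac6{64}<1.$$
By induction, the search from a state with $j$ blank vertices has at most $K^j$ leaves. ∎

### C.4 Proof of Theorem 5.4

Let $G=(V,E_G)$ be a graph on $N$ vertices. Let $g$ and $s$ be constants such that $h=(1-\alpha)g$ is an integer, and put $k=gs$.

**Construction.** Create a *main dimension* $(r,x)$ for each $r\in[s]$ and each tuple $x\in V^g$ of distinct, pairwise adjacent vertices. Let $\pi(x)\in V^h$ consist of the first $h$ entries of $x$. We add one red tagged copy of each of the following $0/1$ points, described by the dimensions in which they are $1$.

1. For each $r$ and each set $\{y,y'\}\subseteq V^h$, possibly with $y=y'$: all $(r,x)$ with $\pi(x)\in\{y,y'\}$.
2. For all $r<r'$, all $y,y'\in V^h$, all $j,j'\in[g]$, and all equal or non-adjacent vertices $v,v'$: all $(r,x)$ with $\pi(x)=y$ and $x_j=v$, and all $(r',x')$ with $\pi(x')=y'$ and $x'_{j'}=v'$.

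Let $\deg(r,x)$ count the examples so far that have a $1$ in $(r,x)$. It is at most $N^h+sg^2N^{h+1}$, and hence at most $W=2sg^2N^{h+1}$. A third type of red example equalizes these counts.

3. For each $r$, each $y\in V^h$, and each $j\in[W]$: all $(r,x)$ with $\pi(x)=y$ and $\deg(r,x)<j$.

Let $Z$ be the number of red examples, so that $sW\le Z\le4s^2g^2N^{2h+2}$. Put $\tau=Z-sW$, and make the origin a hard blue point.

**Correctness.** Say that a dimension *covers* the red examples that have a $1$ in it. Each main dimension covers exactly $W\ge2$ examples, and each tag covers at most one.

Two distinct main dimensions $(r,x)$ and $(r',x')$ cover disjoint sets exactly if $r\ne r'$ and $x$ and $x'$ together form a clique on $2g$ vertices. Thus at most $s$ dimensions can cover at least $sW$ red examples if and only if $G$ has a $k$-clique. In that case they are all main dimensions.

If such dimensions exist, their OR-tree makes exactly $\tau$ errors. Conversely, a solution sends the origin to a blue leaf. It misclassifies every red example that is not covered by a dimension tested on the path of the origin. These at most $s$ dimensions therefore cover at least $Z-\tau=sW$ red examples.

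**Running time.** Put $a=\lceil2/(1-\alpha)\rceil$ and $R=N^{g+a}$. Clearly $D=2$. Each example has at most $2N^{g-h}+1$ ones, so $\delta\le6N^{\alpha g}\le6R^\alpha$. For $N\ge2sg$, we have
$$\tau+1\le Z\le N^{2h+4}\le R^{2(1-\alpha)}.$$
For fixed $g$ and $s$, the size of the instance and the time to build it are $N^{O(g)}$, with an absolute constant in the exponent.

If the assumed algorithm has polynomial factor $|I|^\kappa$ with $\kappa\ge1$, we decide $k$-Clique in $O(N^{\beta(g+a)s+O(\kappa g)})$ time. The exponent equals
$$\big(\beta(1+a/g)+O(\kappa/s)\big)\,k,$$
which is at most $\beta'k$ once $g$ and $s$ are large enough. ∎
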